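# Explicit Confidence Limits for the Variance of Bounded Data: Guaranteed Coverage and Second-Order Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

For i.i.d. observations in $[0,1]$, Romano and Wolf (2001) gave a confidence interval for the variance with guaranteed coverage and length of order $n^{-1/2}$. We construct an explicit interval, using one auxiliary uniform variable, with the same guarantee for every $n\ge3$. Whenever $\tau^2=\mathrm{Var}\{(X-\mu)^2\}$ is positive, its expected length is $2z_{1-\alpha/2}\tau/\sqrt n$ up to an error of $n^{-3/2}$ times a power of $\log n$. Thus the guarantee costs nothing at order $n^{-1}$. At every such distribution, the expected excess of each endpoint is within the same error of the least possible for a valid confidence limit, even one tailored to that distribution. For upper limits, no method achieves an exponent better than $3/2$ uniformly over $\tau\ge1/9$. When $\tau=0$, the expected length is $O(n^{-1}\log n)$. We also give a lower limit that is valid for all distributions on the line and has the same optimality when $\tau>0$ and an exponential moment exists.

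**Keywords:** Confidence interval; martingale; second-order efficiency; variance.

## 1 Introduction

Let $X_1,\ldots,X_n$ be an i.i.d. sample from a distribution $F$ with mean $\mu$ and variance $\sigma^2=\sigma^2(F)$. We want a short interval $I_n$ such that

$$P_F\{\sigma^2(F)\in I_n\}\ge1-\alpha\tag{1}$$

at the actual sample size and for all $F$ in a nonparametric class. By the argument of Bahadur and Savage (1956), finite upper limits require a restriction on the tails. We therefore work mainly with the class $\mathbf F_0$ of all distributions on $[0,1]$. Write

$$g(x)=(x-\mu)^2-\sigma^2,\qquad \tau^2=\tau^2(F)=E_F\,g(X_1)^2,\qquad z_\gamma=\Phi^{-1}(\gamma).$$

The normal approximation with known $\tau$ gives an interval of length $2z_{1-\alpha/2}\tau/\sqrt n$, but it does not satisfy (1).

Romano and Wolf (2001) obtained (1) by optimizing the variance over a Kolmogorov–Smirnov band. Their main theorem says that the resulting length is $O_P(n^{-1/2})$. The interval of Maurer and Pontil (2009) adapts to $\sigma$. That of Martinez-Taboada and Ramdas (2025), which also allows martingale dependence, has length asymptotic to $2\tau\sqrt{2\log(2/\alpha)/n}$. It is the sharpest published result for the variance that we know of.

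More is known for the mean. Valid intervals with the Gaussian leading constant were given by Romano and Wolf (2000), Austern and Mackey (2022), Martinez-Taboada and Ramdas (2026) and Orabona (2027), the last with exact coverage. Gaffke's interval is another example, by the work of Vlassis and Thomas (2026) and Ming et al. (2026). These efficiency statements concern the term of order $n^{-1/2}$.

Our aim is to settle the next term for the variance. Finite-sample bounds usually pay for the range of the data at order $n^{-1}$, and here the unknown mean enters at that order too. We show that neither cost is necessary. If $\tau>0$, then up to $n^{-3/2}$ times a power of $\log n$, our interval has the Gaussian expected length and each endpoint is as accurate as any valid limit can be. No smoothness or nonlattice condition is needed.

Section 2 gives a construction with exact coverage for parameters defined by a bounded kernel. Section 3 applies it to the variance and contains the main theorems. Section 4 compares constants, and Section 5 concludes.

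## 2 General Confidence Limits with Exact Coverage

Let $D:\mathbb R^2\to[0,1]$ be measurable, and let $\theta(F)=\frac12E_FD(X_1,X_2)$. For $R>0$, $0\le p\le1$ and $|\xi|\le1$, define

$$b_R(p)=\min\{R^{-1/2}\varphi(\Phi^{-1}(p)),\,p,\,1-p\},\qquad \Psi_R(p,\xi)=p+\xi\, b_R(p),$$

where $\varphi$ is the standard normal density. Apart from the symmetric cap, this is the bet of Martinez-Taboada and Ramdas (2026). They also observed that a variance estimate shared by all parameter values makes the inversion monotone.

Betting on disjoint pairs of observations is valid but inefficient. We recover the loss by averaging over pairings within each of a sequence of blocks. Averages over pairings go back to Hoeffding (1963), and averages of final wealth over orderings appear in Waudby-Smith and Ramdas (2024). The new feature is that the averaging is repeated, and the bets in Section 3 allow for the variance that it removes.

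Put $N=\lfloor n/2\rfloor$, and let $0<\gamma<1$ and $0\le v\le1/2$.

**Algorithm 2.1 (Computation of $M_\gamma(v)$)**

1. Start with $p=\gamma$ and $k=0$.
2. Put $r=N-k$. Using only $X_1,\ldots,X_{2k}$, and neither $v$ nor $\gamma$, choose an integer $1\le m\le r$ and positive numbers $R_1,\ldots,R_m$. The next block consists of $x_i=X_{2k+i}$ and $y_i=X_{2k+m+i}$, $1\le i\le m$. Indices of $y$ are read modulo $m$.
3. For each $t=1,\ldots,m$, set $p_{t,0}=p$ and
$$p_{t,i}=\Psi_{R_i}\big(p_{t,i-1},\,D(x_i,y_{i+t})-2v\big),\qquad i=1,\ldots,m.$$
4. Replace $p$ by $m^{-1}\sum_tp_{t,m}$ and $k$ by $k+m$. If $k<N$, return to Step 2. Otherwise output $M_\gamma(v)=p$.

Let $V$ be uniform on $(0,1)$ and independent of the sample, and set

$$Q_\gamma=\sup\{v\in[0,1/2]:M_\gamma(v)\ge V\},\qquad\sup\emptyset=0.$$

Randomization is used in this way to obtain exact coverage by Stevens (1950) and Orabona (2027).

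**Proposition 2.1** *$Q_\gamma$ is nondecreasing in $\gamma$. For every $F$ and $0\le v<1/2$,*

$$|P_F\{Q_\gamma>v\}-\gamma|\le n|v-\theta(F)|,$$

*and $P_F\{Q_\gamma=v\}=0$ if $v>0$.*

**Proof:** The function $\varphi\circ\Phi^{-1}$ has derivative $-\Phi^{-1}$, so $b_R$ is concave. Since $0\le b_R(p)\le\min(p,1-p)$, it is also 1-Lipschitz. Hence $\Psi_R$ takes values in $[0,1]$ and is continuous and nondecreasing in both arguments. It follows that $M_\gamma(v)$ lies in $[0,1]$, is nondecreasing in $\gamma$, and is continuous and nonincreasing in $v$. Therefore

$$\{M_\gamma(v)>V\}\subset\{Q_\gamma>v\}\subset\{M_\gamma(v)\ge V\},$$

and the last event equals $\{Q_\gamma\ge v\}$ when $v>0$. All three events have probability $E_FM_\gamma(v)$.

Given the earlier blocks, the pairs used for a fixed $t$ are i.i.d. Each bet thus changes the mean of the state by $2(\theta-v)$ times the mean of $b_{R_i}\le1/2$. Summing over $N$ bets proves the bound. In particular, at $v=\theta$ the states at block boundaries form a martingale. ∎

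## 3 Explicit Limits for the Variance

From now on $n\ge3$ and $\ell=\log n$. Let $\hat\sigma_j^2$ and $\hat\tau_j^2$ be the values of $\sigma^2$ and $\tau^2$ at the empirical distribution of $X_1,\ldots,X_j$. Both are zero for $j=0$.

### 3.1 Distributions with Compact Support

For $F\in\mathbf F_0$, take $D(x,y)=(x-y)^2$, so that $\theta=\sigma^2$. We have

$$(x-y)^2-2\sigma^2=g(x)+g(y)-2(x-\mu)(y-\mu).\tag{2}$$

The three terms on the right are uncorrelated. The first two have total variance $s^2=2\tau^2$, and all three have total variance $\omega^2=s^2+4\sigma^4\le1$. In Step 2 of Algorithm 2.1 we use

$$\begin{aligned}
\hat s^2&=2\hat\tau_{2k}^2+(k+1)^{-2},&\hat\omega^2&=\hat s^2+4\hat\sigma_{2k}^4,\\
m&=\min\Big\{k+1,\Big\lceil\frac{r\hat s^2}{\hat\omega^2\ell^2}\Big\rceil\Big\},&R_i&=r\hat s^2-(i-1)\hat\omega^2 .
\end{aligned}\tag{3}$$

Then $1\le m\le r$ and $R_i\ge r\hat s^2(1-\ell^{-2})>0$.

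**Algorithm 3.1 (Computation of $I_n$)**

1. Put $\eta=\alpha/(3n^2)$ and $q=\log(6/\eta)$. Let $\Pi$ be the projection onto the interval with center $\hat\sigma_n^2$ and radius
$$\hat\tau_n\sqrt{2q/(n-1)}+4q/(n-1).\tag{4}$$
2. Using (3) and a single $V$, compute $L_n=\Pi Q_{\alpha/2-\eta}$ and $U_n=\Pi Q_{1-\alpha/2+\eta}$.
3. Report $I_n=[L_n,U_n]$.

One evaluation of $M_\gamma(v)$ takes $O(n^2)$ operations, and $Q_\gamma$ is found by bisection. The projection is needed only for distributions with $\tau$ near zero.

**Proposition 3.1** *For every $n\ge3$, $0<\alpha<1$ and $F\in\mathbf F_0$, both $P_F\{L_n>\sigma^2\}$ and $P_F\{U_n<\sigma^2\}$ are at most $\alpha/2$. Thus (1) holds. If $\sigma^2>0$, the coverage is also at most $1-\alpha+\alpha/n^2$.*

**Proof:** Theorem 4 of Maurer and Pontil (2009) concerns i.i.d. variables in $[0,1]$ with empirical standard deviation $d$ (divisor $n$). It states that, with probability at least $1-2e^{-q}$, their expectation exceeds their average by at most

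$$d\sqrt{2q/(n-1)}+7q/\{3(n-1)\}.$$

Apply it to $(X_i-\mu)^2$ and to $1-(X_i-\mu)^2$. For these variables,

$$|d-\hat\tau_n|\le2\hat\sigma_n|\bar X_n-\mu|\le|\bar X_n-\mu|.\tag{5}$$

By Hoeffding's inequality, $(\bar X_n-\mu)^2\le q/(2n)$ with probability at least $1-2e^{-q}$. Also $\hat\sigma_n^2=n^{-1}\sum(X_i-\mu)^2-(\bar X_n-\mu)^2$. Since $1+\frac73+\frac12<4$, we find that $|\hat\sigma_n^2-\sigma^2|$ is strictly smaller than (4) with probability at least $1-\eta$.

On this event, $\Pi u-\sigma^2$ has the sign of $u-\sigma^2$ for all $u$. The claims now follow from Proposition 2.1 with $v=\sigma^2$. ∎

### 3.2 Length of the Interval

Fix $\alpha\in(0,1)$ and $a>0$, and let

$$\mathbf F_{n,a}=\{F\in\mathbf F_0:\tau(F)\ge\ell^{-a}\}.$$

Every $F\in\mathbf F_0$ with $\tau>0$ belongs to this class for large $n$. We write $\tilde O(x)$ for a quantity bounded in absolute value by $x\ell^C$ for large $n$. A statement holds *with overwhelming probability* (w.o.p.) if, for each $K$, it holds with probability at least $1-n^{-K}$ for large $n$. The implied constants may depend on $K$, $a$ and $\alpha$, but not on $F\in\mathbf F_{n,a}$. The level $\gamma$ ranges over a fixed compact subset of $(0,1)$.

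**Theorem 3.1**

*(i) Uniformly over $F\in\mathbf F_{n,a}$, the endpoints of $I_n$ are $\hat\sigma_n^2\pm z_{1-\alpha/2}\tau/\sqrt n+\tilde O(n^{-1})$ w.o.p., and*

$$E_F(U_n-L_n)=\frac{2z_{1-\alpha/2}\,\tau}{\sqrt n}+\tilde O(n^{-3/2}).$$

*(ii) Uniformly over all $F\in\mathbf F_0$, $\sqrt n\,E_F(U_n-L_n)-2z_{1-\alpha/2}\tau\to0$. If $\tau=0$, then $E_F(U_n-L_n)=O(\ell/n)$.*

The proof rests on five lemmas. The first shows that, as the pairing varies, the sum of the product terms in (2) behaves like Gaussian noise.

**Lemma 3.1** *Let $m\le n$, and let $x_1,\ldots,x_m,y_1,\ldots,y_m$ be i.i.d. from $F\in\mathbf F_0$ with $\sigma>0$. Put $W_t=-2\sum_i(x_i-\mu)(y_{i+t}-\mu)$, and let $W$ be normal with mean zero and variance $4\sigma^4m$. Then w.o.p.*

$$\sup_{|u|\le n}\Big|\frac1m\sum_{t=1}^m(W_t-u)_+-E(W-u)_+\Big|=O(\ell).$$

**Proof:** The matrix $(y_{i+t}-\mu)_{t,i}$ is a circulant with permuted rows. Its operator norm is the largest modulus of a discrete Fourier coefficient of $(y_i-\mu)$. By Hoeffding's inequality, w.o.p. this norm is $O(\sqrt{m\ell})$ and $\sum(y_i-\mu)^2=m\sigma^2+O(\sqrt{m\ell})$. Condition on such $y$.

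The average of $(W_t-u)_+$ is then a convex function of $x\in[0,1]^m$ with Euclidean Lipschitz constant $O(\sqrt\ell)$. A convex 1-Lipschitz function of independent variables in $[0,1]$ deviates from its mean by more than $w$ with probability at most $Ce^{-w^2/C}$, for a universal $C$ (Talagrand, 1995). All $W_t$ have the same conditional law. So w.o.p. the average is within $O(\ell)$ of $E\{(W_1-u)_+\mid y\}$.

A sum of independent centered variables $\xi_i$ is within Wasserstein distance $C\sum E|\xi_i|^3/\sum E\xi_i^2$ of the centered normal law with the same variance (Chen, Goldstein and Shao, 2011). For $W_1$ given $y$, this bound is $O(1)$. The conditional standard deviation $2\sigma\{\sum(y_i-\mu)^2\}^{1/2}$ differs from $2\sigma^2\sqrt m$ by $O(\sqrt\ell)$. This proves the bound for each $u$.

Finally, take a union bound over integer $u$, and note that both terms are 1-Lipschitz in $u$. ∎

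**Lemma 3.2** *Let $F\in\mathbf F_{n,a}$ and $T=z_\gamma\tau\sqrt n+\sum_{i\le n}g(X_i)$. Then w.o.p. either $T=\tilde O(1)$, or $M_\gamma(\sigma^2)-V$ has the sign of $T$.*

**Proof:** Fix $K$. Take $A=C_1\sqrt\ell$ with $C_1$ so large that $\Phi(-A)\le n^{-K-1}$ and, by Bernstein's inequality, with probability at least $1-n^{-K-1}$,

$$\Big|\sum_{i>2k}g(X_i)\Big|\le As\sqrt{N-k}+O(\ell)\quad\text{for all }k\le N.\tag{6}$$

Run the algorithm with $v=\sigma^2$, and write $Z=\Phi^{-1}(p)$ at a block boundary. Put $k_0=\ell^{C_0}$. Call a block *regular* if it starts with $k\ge k_0$, $r\ge k_0$ and $|Z|\le A$. The implied constants in Steps 1–3 do not depend on $C_0$, so we may take $C_0$ as large as those steps require. Note that $1/s=\tilde O(1)$.

*Step 1: one bet.* If $|Z|\le2A$, $|\xi|\le1$ and $R\ge\ell^2$, then

$$\Phi^{-1}\{\Psi_R(\Phi(Z),\xi)\}=Z+\frac{\xi}{\sqrt R}+\frac{Z\xi^2}{2R}+O(\ell R^{-3/2}).\tag{7}$$

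Indeed, $\varphi(Z)\le(1+|Z|)\Phi(-|Z|)$, so the cap in $b_R$ is inactive for large $n$. The function $\chi(u)=\Phi^{-1}\{\Phi(Z)+u\varphi(Z)\}$ satisfies

$$\chi'=\varphi(Z)/\varphi(\chi),\qquad\chi''=\chi\chi'^2,\qquad\chi'''=(1+2\chi^2)\chi'^3.$$

As long as $|\chi-Z|\le2/\ell$, we have $\chi'<2$. Both bounds therefore hold throughout $|u|\le1/\ell$, and Taylor's formula gives (7).

*Step 2: one pairing in a regular block.* Hoeffding's inequality for the first four moments shows that, w.o.p. and for all $k\ge1$, both $\hat s^2/s^2$ and $\hat\omega^2/\omega^2$ equal $1+\tilde O(k^{-1/2})$. Condition on a past for which this holds at the start of the block. Put $\rho=rs^2$ and $\rho_i=\rho-i\omega^2$. For large $C_0$, (3) gives

$$\rho\ge\ell^3,\qquad m\omega^2\le\frac{5\rho}{\ell^2},\qquad m\ge\min\Big\{k,\frac{rs^2}{4\ell^2}\Big\},\qquad\frac{R_i}{\rho_{i-1}}=1+\tilde O(k^{-1/2}).\tag{8}$$

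Fix $t$, and write $\xi_i=(x_i-y_{i+t})^2-2\sigma^2$ and $Z_i=\Phi^{-1}(p_{t,i})$. The $\xi_i$ are i.i.d. with mean zero and variance $\omega^2$. Also

$$\sqrt{\rho_i}-\sqrt{\rho_{i-1}}=-\frac{\omega^2}{2\sqrt{\rho_{i-1}}}+O(\rho^{-3/2}).$$

While $|Z_{i-1}|\le2A$, it follows from (7) and (8) that

$$\sqrt{\rho_i}Z_i-\sqrt{\rho_{i-1}}Z_{i-1}=\xi_i+d_i+\tilde O\big(r^{-1}+(kr)^{-1/2}\big),$$

where

$$d_i=\Big(\sqrt{\rho_i/R_i}-1\Big)\xi_i+\frac{Z_{i-1}(\xi_i^2-\omega^2)}{2\sqrt{\rho_{i-1}}}.$$

Stop at the first exit of $Z_i$ from $[-2A,2A]$. The stopped $d_i$ are martingale differences bounded by $\tilde O(k^{-1/2}+r^{-1/2})$. Since $m\le\min(k+1,r)$, Azuma's inequality makes all their partial sums $\tilde O(1)$ w.o.p. The remainders also sum to $\tilde O(1)$. Hence, up to and including the exit time,

$$\sqrt{\rho_i}Z_i=\sqrt\rho Z+\sum_{j\le i}\xi_j+\tilde O(1).\tag{9}$$

By Bernstein's inequality and (8), w.o.p. all these sums of the $\xi_j$ are $O(\sqrt{\rho/\ell})$, and so is $\Gamma=\sum_i\{g(x_i)+g(y_i)\}$. For large $C_0$, (9) then gives $Z_i=Z+O(\ell^{-1/2})$, so no exit occurs. By (2) and a union bound, w.o.p. for all $t$,

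$$p_{t,m}=f\big(W_t+\tilde O(1)\big),\qquad W_t=O(\sqrt{\rho/\ell}),\qquad\text{where } f(w)=\Phi\Big(\frac{\sqrt\rho Z+\Gamma+w}{\sqrt{\rho_m}}\Big).$$

*Step 3: the average over pairings.* Let $W$ be as in Lemma 3.1, independent of the data. In this step, $E$ integrates over $W$ only. Choose $B=C_2\sqrt{\rho/\ell}$ with $C_2$ so large that all $|W_t|\le B$ and

$$P\{|W|>B\}\le2e^{-C_2^2\ell/10}\le\varphi(A)/n.$$

For $|w|\le2B$, the argument of $\Phi$ in $f$ is $Z+O(\ell^{-1/2})$. Because $Z=O(\sqrt\ell)$, the normal density there is within constant factors of $\varphi(Z)$. On this range, therefore,

$$f'=O(\varphi(Z)/\sqrt\rho),\qquad f''=O(\sqrt\ell\,\varphi(Z)/\rho).$$

The continuous function that equals $f$ on $[-B,B]$ and is constant on each side of it can be written as

$$f(-B)+f'(-B)(w+B)_++\int_{-B}^Bf''(u)(w-u)_+\,du-f'(B)(w-B)_+ .$$

The total absolute weight on the functions $(w-u)_+$ is $O(\varphi(Z)/\sqrt\rho)$. Lemma 3.1 is uniform in $u$, so it applies even though $f$ depends on the block. We obtain, w.o.p.,

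$$\frac1m\sum_tp_{t,m}=Ef(W)+\tilde O(\varphi(Z)/\sqrt\rho).$$

Now $\rho_m+4\sigma^4m=s^2(r-m)$. Consequently $Ef(W)=\Phi(Z^*)$, where

$$Z^*=\frac{s\sqrt r\,Z+\Gamma}{s\sqrt{r-m}}=Z+O(\ell^{-1/2}).$$

The density $\varphi$ is comparable to $\varphi(Z)$ within distance $\ell^{-1/2}$ of $Z^*$. For large $C_0$, the next boundary value is therefore $Z'=Z^*+\tilde O(\rho^{-1/2})$. In other words,

$$s\sqrt{r-m}\,Z'=s\sqrt r\,Z+\Gamma+\tilde O(1).\tag{10}$$

*Step 4: summing over blocks.* The blocks that start with $k<k_0$ contain $\tilde O(1)$ pairs in total, and in them $1/R_i=\tilde O(1/n)$. By (7), each bet moves $\Phi^{-1}(p)$ by $\tilde O(n^{-1/2})$. An average lies between its smallest and largest terms. At the first boundary with $k\ge k_0$, we thus have $Z=z_\gamma+\tilde O(n^{-1/2})$, and so

$$s\sqrt r\,Z=z_\gamma\tau\sqrt n+\sum_{i\le2k}g(X_i)+\tilde O(1).\tag{11}$$

By (8), each regular block either doubles $k$ or reduces $r$ by a fraction of at least $s^2/(4\ell^2)$. There are thus $\tilde O(1)$ regular blocks, and each has $m\le r/2$. By (10), w.o.p. (11) still holds at the first boundary with $k\ge k_0$ that does not start a regular block. At that boundary, (6) gives

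$$|T-s\sqrt r\,Z|\le As\sqrt r+\tilde O(1).$$

If $|Z|\le A$ there, then $r<k_0$ and $T=\tilde O(1)$. If $Z>A$, then $T\ge-\tilde O(1)$. Moreover, by the martingale property, the probability that $Z>A$ and $M_\gamma(\sigma^2)\le V$ is at most $\Phi(-A)$. The case $Z<-A$ is symmetric. ∎

To treat other values of $v$, we change the measure. Put

$$Y=\frac1{\tau\sqrt n}\sum_{i\le n}g(X_i),\qquad\mu_3=E_F(X_1-\mu)^3,\qquad v=\sigma^2+\frac{h\tau}{\sqrt n},\qquad|h|\le c\sqrt\ell.$$

Here $c$ is any fixed constant, and implied constants may depend on it.

**Lemma 3.3** *Let $F\in\mathbf F_{n,a}$. For large $n$ there is $\lambda=h\{1+\tilde O(n^{-1/2})\}/(\tau\sqrt n)$ such that $dF_v=(1+\lambda g)\,dF$ has variance $v$. Furthermore:*

*(i) $\tau(F_v)=\tau+\tilde O(n^{-1/2})$, so that $F_v\in\mathbf F_{n,a+1}$.*

*(ii) A statement holds w.o.p. under $F$ if and only if it does so under $F_v$.*

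*(iii) The likelihood ratio $\Lambda=dF_v^n/dF^n$ satisfies $\log\Lambda=h\{Y-h/2+\tilde O(n^{-1/2})\}$ w.o.p.*

**Proof:** Since $|g|\le1$, the measure $(1+\lambda g)\,dF$ is a distribution for $|\lambda|\le1/2$. Its mean is $\mu+\lambda\mu_3$, and its variance is

$$\sigma^2+\lambda\tau^2-\lambda^2\mu_3^2.\tag{12}$$

As $\mu_3^2\le\sigma^2\tau^2\le\tau^2/4$, the derivative of (12) is at least $3\tau^2/4$. This gives $\lambda$ and its expansion. The moments change by $O(|\lambda|)$, which proves (i).

Both $E_F\Lambda^2$ and $E_{F_v}\Lambda^{-2}$ are at most $(1+2\lambda^2\tau^2)^n\le n^{3c^2}$. The Cauchy–Schwarz inequality gives (ii).

For (iii), write $\log\Lambda=\lambda\sum g(X_i)-\frac12\lambda^2\sum g(X_i)^2+O(n|\lambda|^3)$. Then use that w.o.p. $Y=O(\sqrt\ell)$ and $\sum g(X_i)^2=n\tau^2+\tilde O(\sqrt n)$. ∎

**Lemma 3.4** *For $F\in\mathbf F_{n,a}$, w.o.p. $\Pi Q_\gamma=Q_\gamma=\hat\sigma_n^2+z_\gamma\tau/\sqrt n+\tilde O(n^{-1})$.*

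**Proof:** Put $\hat v=\hat\sigma_n^2+z_\gamma\tau/\sqrt n$. Given $K$, choose $c$ such that $|\hat v-\sigma^2|\le\frac c2\tau\sqrt{\ell/n}$ with probability at least $1-n^{-K-1}$.

Apply Lemma 3.2 to $F_v$. Its statistic $T$ equals $n(\hat v-v)+\tilde O(1)$ w.o.p., by Lemma 3.3(i) and Hoeffding's inequality for $\bar X_n$. By Lemma 3.3(ii), w.o.p. under $F$, the difference $M_\gamma(v)-V$ has the sign of $\hat v-v$ unless $\hat v-v=\tilde O(1/n)$.

A union bound over a grid of mesh $1/n$ and the monotonicity of $M_\gamma$ give $Q_\gamma=\hat v+\tilde O(1/n)$. Finally, $\hat\tau_n\ge\tau/2$ w.o.p. The radius (4) then exceeds $\tau\sqrt{\ell/n}$, so the projection is inactive. ∎

Now let $Q$ be either $U_n$, with $\gamma=1-\alpha/2$, or $L_n$, with $\gamma=\alpha/2$. Write $z=z_\gamma$. We use only that $0\le Q\le1/2$ and the following two properties. By Lemma 3.4,

$$Q=\sigma^2+\tau(Y+z)/\sqrt n+\tilde O(n^{-1})\quad\text{w.o.p. under }F.\tag{13}$$

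By Proposition 2.1 and the proof of Proposition 3.1,

$$P_{F_v}\{Q>v\}\ \text{ and }\ P_{F_v}\{Q\ge v\}\ \text{ both equal }\ \gamma+O(n^{-2}).\tag{14}$$

Fix $c\ge3$ so large that $P_F\{|Q-\sigma^2|>c\tau\sqrt{\ell/n}\}\le n^{-2}$.

The next lemma adapts the principle that first-order efficiency of a test implies second-order efficiency; see Pfanzagl (1979) and Bickel, Chibisov and van Zwet (1981). Put

$$\Delta=Y+z-h,\qquad\kappa=\exp(h^2/2-hz)\ge e^{-z^2/2}.$$

**Lemma 3.5** *Let $F\in\mathbf F_{n,a}$, and let $\psi$ be $1\{Q>v\}$ or $1\{Q\ge v\}$. Let $\psi'\in[0,1]$ be any function of the sample and of independent auxiliary variables. Then, uniformly in $|h|\le c\sqrt\ell$ and $\psi'$,*

$$E_F(\psi-\psi')=\kappa^{-1}(\gamma-E_{F_v}\psi')+e,\qquad\operatorname{sign}(h)\,e\le\tilde O(n^{-1}).$$

*If w.o.p. $\psi'=1\{\Delta>0\}$ unless $\Delta=\tilde O(n^{-1/2})$, then $e=\tilde O(n^{-1})$.*

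**Proof:** By (14),

$$e=E_F\{(\psi-\psi')(1-\Lambda/\kappa)\}+O(n^{-2}).$$

By (13) and Lemma 3.3, there are $\delta=\tilde O(n^{-1/2})$ and an event $\Omega$, of probability at least $1-n^{-2}$ under both $F$ and $F_v$, on which

$$|\log(\Lambda/\kappa)-h\Delta|\le|h|\delta,\qquad\psi=1\{\Delta>0\}\ \text{ if }|\Delta|>\delta.$$

The complement of $\Omega$ contributes $O(n^{-2})$ to $e$.

On $\Omega\cap\{|\Delta|\le\delta\}$, the integrand is $\tilde O(n^{-1/2})$. By the Berry–Esseen theorem, this event has probability $\tilde O(n^{-1/2})$.

On $\Omega\cap\{|\Delta|>\delta\}$, we have $\Delta(\psi-\psi')\ge0$, while $\Lambda-\kappa$ has the sign of $h\Delta$. So $\operatorname{sign}(h)$ times the integrand is nonpositive. Under the last hypothesis of the lemma, $\delta$ and $\Omega$ can be chosen so that the integrand vanishes there. ∎

**Proof of Theorem 3.1:** The claim about the endpoints follows from Lemma 3.4. For the expected length, we compare $\psi$ with a smoothed test.

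Let $\zeta$ be an independent standard normal variable, and let $\epsilon$ be of exact order $\ell^{a+2}/\sqrt n$. Let $Y'$ be a standardized sum of $n$ i.i.d. variables in $[-1,1]$ with standard deviation $\tau'\ge\ell^{-a}/2$ and skewness $\beta$. Then, uniformly in $x$,

$$P\{Y'+\epsilon\zeta>x\}=\Phi(-x)+\frac{\beta(x^2-1)\varphi(x)}{6\sqrt n}+\tilde O(n^{-1}).\tag{15}$$

To see this, note that for $|t|\le\ell$ the characteristic function of $Y'+\epsilon\zeta$ is

$$e^{-t^2/2}\{1+\beta(it)^3/(6\sqrt n)+\tilde O(t^2/n)\}.$$

Its modulus is at most $e^{-t^2/4}$ for $|t|\le\tau'\sqrt n/2$, and at most $e^{-\epsilon^2t^2/2}$ everywhere. Fourier inversion gives (15).

Put $\beta_1=E_Fg^3/\tau^3$ and $\beta_2=\mu_3^2/\tau^3$, both of which are $\tilde O(1)$. Under $F_v$, the variable $g(X_1)$ has mean $\lambda\tau^2$, variance $\tau^2+\lambda\beta_1\tau^3-\lambda^2\tau^4$, and skewness $\beta_1+\tilde O(n^{-1/2})$. By (12), up to errors $\tilde O(1/n)$, the sum $Y$ then has mean $h+\beta_2h^2/\sqrt n$ and standard deviation $1+\beta_1h/(2\sqrt n)$.

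Take $\psi'=1\{Y+\epsilon\zeta>y_0\}$, where

$$y_0=h-z+n^{-1/2}\{\beta_2h^2-\beta_1zh/2+\beta_1(z^2-1)/6\}.$$

By (15), $E_{F_v}\psi'=\gamma+\tilde O(1/n)$. The last part of Lemma 3.5, followed by (15) under $F$, yields

$$P_F\{Q>v\}=\Phi(z-h)+\frac{\varphi(h-z)}{\sqrt n}\Big\{\Big(\frac{\beta_1}6-\beta_2\Big)h^2+\frac{\beta_1zh}6\Big\}+\tilde O(n^{-1}).$$

Subtract $1\{h<0\}$ and integrate over $v$. The range $|h|>c\sqrt\ell$ is negligible by the choice of $c$. We obtain

$$E_FQ=\sigma^2+\frac{z\tau}{\sqrt n}+\frac\tau n\Big\{\frac{\beta_1(1+2z^2)}6-\beta_2(1+z^2)\Big\}+\tilde O(n^{-3/2}).\tag{16}$$

The term of order $1/n$ is even in $z$, so it cancels in $E_F(U_n-L_n)$. This proves (i).

For (ii), (5) gives $E_F\hat\tau_n\le\tau+1/(2\sqrt n)$. By (4),

$$E_F(U_n-L_n)=O\big(\tau\sqrt{\ell/n}+\ell/n\big)$$

uniformly over $\mathbf F_0$. Use this bound when $\tau<1/\ell$, and part (i) with $a=1$ otherwise. ∎

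### 3.3 Optimality of the Endpoints

Following Pratt (1961), we judge an upper limit $U$ by its expected excess $E_F(U-\sigma^2)_+$. Let $\mathcal U_n$ consist of all upper limits, randomized or not, that have level $1-\alpha/2$ over $\mathbf F_0$. Define the regret

$$\mathrm{Reg}(U,F)=E_F(U-\sigma^2)_+-\inf_{U'\in\mathcal U_n}E_F(U'-\sigma^2)_+ .$$

The competitor $U'$ may be chosen with knowledge of $F$. For lower limits, use $(\sigma^2-L)_+$ in the same way.

**Theorem 3.2**

*(i) Uniformly over $F\in\mathbf F_{n,a}$, the regrets of $U_n$ and $L_n$ are $\tilde O(n^{-3/2})$.*

*(ii) For every $\varepsilon>0$ and all large $n$, each $U\in\mathcal U_n$ has $\mathrm{Reg}(U,F)>n^{-3/2-\varepsilon}$ for some $F\in\mathbf F_0$ with $\tau(F)\ge1/9$.*

*Thus the minimax regret of upper limits over $\{F\in\mathbf F_0:\tau(F)\ge1/9\}$ is $n^{-3/2+o(1)}$.*

**Proof:** (i) Let $U'\in\mathcal U_n$ and $\psi'=1\{U'\ge v\}$. Then $E_{F_v}\psi'\ge\gamma$. For $0<h\le c\sqrt\ell$, Lemma 3.5 gives

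$$P_F\{U_n\ge v\}\le P_F\{U'\ge v\}+\tilde O(n^{-1}).$$

Integrate over this range of $v$, which has length $\tilde O(n^{-1/2})$. Larger $v$ contribute at most $n^{-2}$. For a lower limit $L'$, take $h<0$ and $\psi'=1\{L'>v\}$, for which $E_{F_v}\psi'\le\gamma$.

(ii) We show that a limit with very small regret at a symmetric distribution must overcover nearby. Let $H_v$ put masses $2v,\,1-4v,\,2v$ on $0,\frac12,1$. Its variance is $v$. Write $H=H_{1/8}$, and note that $\tau(H)=1/8$.

Turn each $X_i$ into a Bernoulli variable with success probability $(2X_i-1)^2$, and let $\nu$ count the successes. On $\{0,\frac12,1\}$, this is the number of observations equal to $0$ or $1$. Let

$$\psi_v^0=1\{\nu>j_v\}+\pi_v1\{\nu=j_v\},\qquad 0\le\pi_v\le1,$$

have mean $\gamma=1-\alpha/2$ under the binomial law with parameters $n$ and $4v$. Let $U^0$ be one quarter of the randomized binomial upper limit of Stevens (1950), so that $P\{U^0\ge v\mid\nu\}=\psi_v^0$. Since $E(2X_1-1)^2\ge4\sigma^2$ for every distribution, $U^0\in\mathcal U_n$.

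Given $U\in\mathcal U_n$, put $\psi_v'=P\{U\ge v\mid X_1,\ldots,X_n\}$. For $1/8<v<1/4$, the ratio $dH_v^n/dH^n$ is proportional to $\vartheta^\nu$, where $\vartheta=4v/(1-4v)>1$. Also $E_{H_v}(\psi'_v-\psi^0_v)\ge0$. Hence

$$E_H(\psi_v'-\psi_v^0)\ge E_H\{(\psi_v'-\psi_v^0)(1-\vartheta^{\nu-j_v})\}=E_H\{|\psi_v'-\psi_v^0|\,|1-\vartheta^{\nu-j_v}|\}.$$

On $J=[\frac18+n^{-1/2},\frac18+2n^{-1/2}]$, the last factor is at least $n^{-1/2}$ when $\nu\ne j_v$. Suppose that $\mathrm{Reg}(U,H)\le n^{-3/2-\varepsilon}$. Integrating over $v$ and using Markov's inequality, we find a set $J'\subset J$ of at least half the measure of $J$ on which

$$E_H\big(|\psi_v'-\psi_v^0|\,1\{\nu\ne j_v\}\big)\le2n^{-1/2-\varepsilon}.\tag{17}$$

Now let $G$ put masses $\frac14-n^{-1/2},\ \frac12,\ \frac14+n^{-1/2}$ on $0,\frac12,1$. Then $\sigma^2(G)=\frac18-\frac1n$, $\tau(G)\to\frac18$ and $\mu_3(G)=O(n^{-1/2})$. For $v\in J$, the distribution $G_v$ of Lemma 3.3 has mean $\frac12+n^{-1/2}+O(1/n)$. It therefore gives $\{0,1\}$ the mass $4v+4/n+O(n^{-3/2})$.

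The derivative of $P\{\mathrm{Bin}(n,p)>j\}$ in $p$ is $nP\{\mathrm{Bin}(n-1,p)=j\}$. The local limit theorem now gives, uniformly on $J$,

$$E_{G_v}\psi_v^0=\gamma+\frac{8\varphi(z)+o(1)}{\sqrt n},\qquad P_{G_v}\{\nu=j_v\}=\frac{2\varphi(z)+o(1)}{\sqrt n}.$$

Since $dG_v/dH=1+O(n^{-1/2})$, every fixed moment of $dG_v^n/dH^n$ under $H$ is bounded. By Hölder's inequality, the expectation in (17) is $o(n^{-1/2})$ when taken under $G_v$. So for $v\in J'$,

$$E_{G_v}\psi_v'\ge\gamma+\{6\varphi(z)-o(1)\}/\sqrt n.$$

Apply Lemma 3.5 at $G$. On $J'$ the factor $\kappa$ is bounded, so $P_G\{U\ge v\}-P_G\{U_n\ge v\}\ge c'/\sqrt n$ for some $c'>0$. For all other $v>\sigma^2(G)$, the bounds in (i) apply. Since $U_n\in\mathcal U_n$, integration gives

$$\mathrm{Reg}(U,G)\ge c'/(2n)-\tilde O(n^{-3/2}),$$

which exceeds $n^{-3/2-\varepsilon}$ for large $n$. ∎

**Remark 3.1** For a given $a$, the auxiliary variable $V$ can be removed. Reserve $n_0=\min\{\lceil\ell^{2a+2}\rceil,\lfloor(n-3)/2\rfloor\}$ pairs, and run Algorithm 3.1 on the other observations. Properties (13) and (14) are unaffected.

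As in von Neumann's device, the order within each untied reserved pair supplies a fair bit. If $j$ bits are obtained, treat them as the leading binary digits of $V$. Use the smallest compatible value of $V$ for $U_n$ and the largest for $L_n$. This only widens the interval, so (1) still holds.

A pair is untied with probability at least $2\sigma^2\ge2\tau^2$. Each endpoint is monotone in $V$, so its expected change is at most $E2^{-j}\le(1-\tau^2)^{n_0}$. On $\mathbf F_{n,a}$ this is at most $e^{-\ell^2}$ for large $n$. Thus Theorems 3.1(i) and 3.2(i) also hold for this nonrandomized interval.

### 3.4 Distributions with Infinite Support

For a distribution on the whole line, apply Algorithm 2.1 and (3) to the observations $X_i/\ell^2$, with $D(x,y)=\min\{(x-y)^2,1\}$. Put $L_n^*=\ell^4Q_\alpha$.

**Proposition 3.2**

*(i) For every $F$ and $n\ge3$, $P_F\{L_n^*\le\sigma^2\}\ge1-\alpha$.*

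*(ii) Fix $F$ with $\tau>0$ and $E_Fe^{t|X_1|}<\infty$ for some $t>0$. Uniformly over lower limits $L'$ that have level $1-\alpha$ for all compactly supported distributions,*

$$E_F(\sigma^2-L_n^*)_+\le E_F(\sigma^2-L')_++\tilde O(n^{-3/2}),$$

*with constants depending on $F$.*

*(iii) If this $F$ is normal, the inequality holds even for limits $L'$ that have level $1-\alpha$ only for normal distributions. This includes the chi-squared limit.*

**Proof:** Part (i) follows from Proposition 2.1, since $\ell^4\theta\le\sigma^2$.

For (ii), we may assume $L'\ge0$, so both losses are bounded. Conditioning $F$ on $|X_1|\le\ell^2/2$ changes the law of the sample, in total variation, and the first four moments by less than any power of $1/n$. After scaling, the conditioned law is a translate of a member of $\mathbf F_{n,5}$ for large $n$. The algorithm is translation invariant, and $Q_\alpha$ satisfies (13) and (14). The proof of Theorem 3.2(i) therefore applies. Scaling back costs a factor $\ell^4$.

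For (iii), the same truncation gives (13) for $L_n^*$. Replace $F_v$ by the normal law with mean $\mu$ and variance $v$. Under this law, $v-\ell^4\theta$ is smaller than any power of $1/n$, so Proposition 2.1 gives (14). With $u=v/\sigma^2-1=h\sqrt{2/n}$, we have

$$\log\Lambda=-\frac n2\log(1+u)+\frac{u\,(n+\sqrt{2n}\,Y)}{2(1+u)}=h\{Y-h/2+\tilde O(n^{-1/2})\}\quad\text{w.o.p.}$$

Also $E_F\Lambda^2=(1-u^2)^{-n/2}$, and likewise with the two laws exchanged. So Lemma 3.3(ii) and (iii) hold for this family. The proofs of Lemma 3.5 and Theorem 3.2(i) then carry over. ∎

## 4 Numerical Comparison

Table 1 gives the limit of $\sqrt n$ times the length at level 95%. It covers the two continuous distributions on $[0,1]$ studied by Romano and Wolf (2001), for which $\tau^2$ equals $1/180$ and $7/2880$.

For the first row, a change $\delta(x)$ in the c.d.f. changes the variance by $-2\int(x-\frac12)\delta(x)\,dx$ to first order. For these two distributions, the length is therefore asymptotic to the half-width $1.358/\sqrt n$ of the band.

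The entries are evaluated from formulas. We have not run simulations, and we make no claim about the ranking in small samples.

## 5 Conclusions

For bounded data with $\tau>0$, guaranteed coverage for the variance is compatible with the Gaussian expected length through order $n^{-1}$. The remaining error is equivalent to losing only a power of $\log n$ observations. Expansion (16) shows that the endpoints carry corrections for skewness and for the unknown mean, although the algorithm estimates neither correction. Nearly exact coverage forces them to appear.

The exponent $3/2$ in the uniform regret bound for upper limits is best possible. The powers of $\log n$ have not been optimized, and the exact order of the minimax regret remains open.

## References

Austern, M. and Mackey, L. (2022). Efficient concentration with Gaussian approximation. arXiv:2208.09922.

Bahadur, R. and Savage, L. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* **27**, 1115–1122.

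Bickel, P.J., Chibisov, D.M. and van Zwet, W.R. (1981). On efficiency of first and second order. *International Statistical Review* **49**, 169–175.

Chen, L.H.Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method.* Springer, Berlin.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**, 13–30.

Martinez-Taboada, D. and Ramdas, A. (2025). Sharp empirical Bernstein bounds for the variance of bounded random variables. arXiv:2505.01987.

Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. arXiv:0907.3740.

Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

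Orabona, F. (2027). Leave-one-out testing by betting. arXiv:2612.40567.

Pfanzagl, J. (1979). First order efficiency implies second order efficiency. In *Contributions to Statistics: Jaroslav Hájek Memorial Volume.* Academia, Prague.

Pratt, J.W. (1961). Length of confidence intervals. *Journal of the American Statistical Association* **56**, 549–567.

Romano, J.P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Annals of Statistics* **28**, 756–778.

Romano, J.P. and Wolf, M. (2001). Explicit nonparametric confidence intervals for the variance with guaranteed coverage. Working Paper 01-3, Universidad Carlos III de Madrid.

Stevens, W.L. (1950). Fiducial limits of the parameter of a discontinuous distribution. *Biometrika* **37**, 117–129.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS* **81**, 73–205.

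Vlassis, N. and Thomas, P.S. (2026). An exact distribution-free test for means of nonnegative random variables. Preprint.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B* **86**, 1–27.

**Table 1:** Limit of $\sqrt n$ times the length of two-sided 95% intervals.

| Method | Formula | Uniform | Triangle |
|---|---|---|---|
| Romano and Wolf (2001) | see Section 4 | 1.358 | 1.358 |
| Maurer and Pontil (2009) | $4\sigma\sqrt{2\log(2/\alpha)}$ | 3.136 | 2.218 |
| Martinez-Taboada and Ramdas (2025) | $2\tau\sqrt{2\log(2/\alpha)}$ | 0.405 | 0.268 |
| Algorithm 3.1 | $2z_{1-\alpha/2}\tau$ | 0.292 | 0.193 |
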